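# Profiling without Personalized Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Tan (2026) characterize the payoffs that arise when a monopolist profiles a buyer's cost of a binary pre-trade investment and then names his price. We ask how much survives when $n$ buyers with i.i.d. costs must be charged one price. The entire single-buyer payoff set remains attainable only if $n\le\log(\gamma/\mathbb E[c])/T$, where $\gamma$ is the gain from investing, $\mathbb E[c]$ is the mean cost, and $T$ is the Theil index of costs. If the signal may depend on all costs jointly, this bound is asymptotically exact as costs are scaled down. For fixed primitives and large $n$, we find the exact limiting shape of the attainable set. Relative to a ban on profiling, average buyer payoff can rise by order $n^{-1/3}$, but profit per buyer only by order $n^{-1/2}$. This reverses the single-buyer welfare ranking: buyer-optimal profiling realizes asymptotically all of the attainable welfare gain, and seller-optimal profiling asymptotically none.

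## 1 Introduction

Collecting data about buyers and charging them different prices are separate practices. A vendor may know a great deal about its customers and still be tied to one list price, by regulation or by most-favored-customer clauses. Its data then determine the price that the whole group pays.

Nguyen and Tan (2026), hereafter NT, study profiling when a buyer can raise his valuation from $L$ to $H$ at a private cost $c$ before trade. They characterize the payoffs attainable across all signals about $c$. Their main conclusion is that welfare is maximized only by the seller-optimal outcome, which leaves the buyer nothing. Their construction gives each type its own probability of a discount.

We keep their primitives, but require the seller to post one price to $n$ buyers with independent costs. A common price can still treat types differently, since a buyer's cost affects the seller's signal about the group. The difficulty is that the same price must do this for every buyer at once.

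Our main result describes large groups. Measure payoffs per buyer, relative to a ban on profiling, and write the buyers' gain as $bAn^{-1/3}$ and the seller's gain as $yBn^{-1/2}$, for explicit constants $A$ and $B$. Theorem 1 shows that, for fixed primitives, the set of attainable $(b,y)$ converges to
$$\{(b,y):\ y\ge 0,\ \ |b|^3+y^2\le 1\}.$$
The bound covers all signals about the vector of costs and all equilibria, symmetric or not. Every point of the limit is approached by binary signals that induce a unique equilibrium. Since $n^{-1/3}$ dominates $n^{-1/2}$, NT's welfare ranking is reversed (Corollary 1).

The two rates differ because a common price can respond strongly only to rare types. To help the seller, the price must track who invests. That concerns a constant fraction of types, whose influence is at most of order $n^{-1/2}$. To help buyers, it is enough to discount more often without attracting more investment. Raising the return to investment by $d$ tempts a mass of types of order $d$. Only those types need to be deterred, each by a price response of order $d$. This is feasible as long as $nd^3$ is small enough.

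Theorem 2 finds the limit when each buyer is profiled separately and the seller sees every profile. The rates and the reversal persist, but the limit set shrinks to two line segments. At these scales, such profiling can help the buyers or the seller, but not both.

Theorem 3 determines how far NT's characterization itself extends. It fails once $n$ exceeds $\log(\gamma/\mathbb E[c])/T$, where $\gamma=H-L$ and $T$ is the Theil index of costs. When costs are scaled down sufficiently, a signal about the group delivers their *entire* payoff set, exactly, for groups almost this large.

**Related Literature.** NT is the closest paper. It builds on Bergemann, Brooks and Morris (2015) and belongs to the literature on information in the hold-up problem (Gul, 2001; Lau, 2008; Condorelli and Szentes, 2020; Krähmer, 2024). Those hold-up models have one buyer per price. Bergemann, Castro and Weintraub (2022) and Jin and Li (2026) bound the profit lost by limiting the number of prices, with valuations fixed.

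That few agents can influence a public decision is known from Mailath and Postlewaite (1990), Fudenberg, Levine and Pesendorfer (1998), and Al-Najjar and Smorodinsky (2000). The trade-off between a type's rarity and its influence is due to the last of these; see also Gradwohl et al. (2008). Our Lemma 2 is a version of the level-one inequalities for Boolean functions (O'Donnell, 2014, Chapter 5). Which interim probabilities one binary outcome can generate is studied by Gutmann et al. (1991) and by He, Sandomirskiy and Tamuz (2021), who give entropy bounds akin to the one in Theorem 3(i). In our setting these probabilities must also sustain the buyers' investment and the seller's pricing. Our contribution is to solve that equilibrium problem, with sharp constants.

## 2 Model

**Primitives.** There are $n$ risk-neutral buyers with unit demand. A risk-neutral seller can serve all of them at no cost. Buyer $i$ values the good at $L>0$, or at $H=L+\gamma$ if he invests at private cost $c_i$. Costs are i.i.d. from $F$, which has a positive continuous density $f$ on $[\underline c,\bar c]$, with $0<\underline c<\bar c<\gamma$.

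**Profiling.** Investments are hidden. The seller sees a signal from a finite set. Under *joint profiling*, its distribution is any measurable function of $(c_1,\dots,c_n)$. *Individual profiling* is the special case in which the signal is $(s_1,\dots,s_n)$, with each $s_i$ drawn independently from a distribution that depends only on $i$ and $c_i$. Profiling is joint unless stated otherwise.

**Timing.** The signal structure is publicly fixed. Each buyer learns his own cost and decides whether to invest. The seller then sees her signal and posts one price. Every buyer whose valuation is at least that price buys.

**Equilibrium.** We consider all Bayes–Nash equilibria, identifying strategies that agree almost everywhere. Only the prices $L$ and $H$ can be optimal. Let $u_B$ be the average expected buyer payoff and $u_S$ the expected profit per buyer. Let $\mathcal A_n$ be the set of pairs $(u_B,u_S)$ arising in some equilibrium under some signal structure. NT characterize $\mathcal A_1$.

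## 3 Main Results

In this section and the next, the primitives are fixed and $n\to\infty$. Signal structures may vary with $n$. We write $\langle\cdot\rangle$ for the average over buyers, and $\varphi$ and $\Phi$ for the standard normal density and distribution function. Define
$$m=\frac LH,\quad \tau_0=F^{-1}(m),\quad f_0=f(\tau_0),\quad q_0=\frac{\tau_0}{\gamma},\quad z=\Phi^{-1}(q_0),\quad J=\varphi(z).$$

### 3.1 Attainable Payoffs

Fix an equilibrium. Let $D$ indicate that the price is $L$, and let $X_i$ indicate that buyer $i$ invests. Put
$$q_i(c)=\mathbb E[D\mid c_i=c],\quad x_i(c)=\mathbb E[X_i\mid c_i=c],\quad q=\mathbb E[D],\quad x=\langle\mathbb E[X_i]\rangle .$$
Investing pays $\gamma q_i(c)-c$ and not investing pays zero. Hence
$$x_i(c)>0\ \Rightarrow\ \gamma q_i(c)\ge c,\qquad x_i(c)<1\ \Rightarrow\ \gamma q_i(c)\le c,\tag{1}$$
and $u_B=\langle\mathbb E(\gamma q_i(c)-c)^+\rangle$.

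Two statistics govern payoffs:
$$d=\gamma q-\tau_0,\qquad \kappa=-\langle\operatorname{Cov}(X_i,D)\rangle=-\langle\operatorname{Cov}(x_i(c),q_i(c))\rangle .$$
The first measures how often the seller discounts. The second measures how well her price tracks investment. Her profit is $u_S=Lq+Hx(1-q)+H\kappa$. She could always charge $L$, or always charge $H$, so
$$u_S-L=H[\kappa+(1-q)(x-m)]\ge0,\qquad u_S-Hx=H[\kappa-q(x-m)]\ge0 .\tag{2}$$
The second inequality is NT's hold-up risk constraint. When the signal is a recommended price, the two inequalities are exactly the conditions for obeying $H$ and $L$, respectively. They imply
$$0\le q(u_S-L)\le H\kappa .\tag{3}$$

Under a ban on profiling, $\kappa=0$ and $x=F(\gamma q)$, so (2) forces $q=q_0$. For every $n$, the resulting payoffs are $(u_B^0,L)$, where $u_B^0=\mathbb E(\tau_0-c)^+$. In a large group every equilibrium is close to this one.

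**Lemma 1.** *Along any sequence of equilibria, $\kappa$ and $x-m$ are $O(n^{-1/2})$, $d=O(n^{-1/3})$, and*
$$u_B-u_B^0=md+O(n^{-1/2}).$$

Thus buyers gain through $d$, and by (3) the seller gains through $\kappa$. Both require the price to respond to individual costs, and they draw on the same limited capacity to do so.

**Proposition 1.** *Along any sequence of equilibria,*
$$\frac{f_0|d|^3}{3\gamma^2}+\frac{\kappa^2}{m(1-m)}\ \le\ \frac{J^2+o(1)}{n}.\tag{PC}$$

We call (PC) the *pivotality constraint*. Both results are proved in Appendix B. To express (PC) in terms of payoffs, define the *normalized payoffs*
$$b=\frac{n^{1/3}(u_B-u_B^0)}{A},\qquad y=\frac{n^{1/2}(u_S-L)}{B},$$
where
$$A=m\Big(\frac{3\gamma^2J^2}{f_0}\Big)^{1/3},\qquad B=\frac{J\sqrt{L\gamma}}{q_0}.$$

**Theorem 1.** *Under joint profiling, the set of attainable normalized payoffs converges in Hausdorff distance to*
$$\mathcal K=\{(b,y):\ y\ge0,\ \ |b|^3+y^2\le1\}.$$
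*Every point of $\mathcal K$ is a limit of normalized payoffs from binary signal structures that each have a unique equilibrium.*

*Proof.* Note that $\sqrt{L\gamma}=H\sqrt{m(1-m)}$. By Lemma 1 and (3), along any sequence of equilibria $b$ and $y$ are bounded, $y\ge0$, and
$$|b|^3=\frac{nf_0|d|^3}{3\gamma^2J^2}+o(1),\qquad y^2\le\frac{n\kappa^2}{m(1-m)J^2}+o(1).$$
By (PC), every limit point lies in $\mathcal K$. Proposition 2 below approaches each point of a dense subset of $\mathcal K$ with structures of the stated kind. A diagonal argument extends this to all of $\mathcal K$. Since $\mathcal K$ is compact, Hausdorff convergence follows. ∎

Call a sequence of equilibria *asymptotically buyer-optimal* if the ratio of $u_B-u_B^0$ to its supremum over $\mathcal A_n$ tends to one. Define *asymptotically seller-optimal* in the same way, using $u_S-L$. The *welfare gain* is the sum of these two differences.

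**Corollary 1.** *The supremum of the welfare gain is $(A+o(1))n^{-1/3}$. The fraction of it that is realized tends to one along every asymptotically buyer-optimal sequence, and to zero along every asymptotically seller-optimal sequence.*

*Proof.* The welfare gain is $n^{-1/3}(Ab+Byn^{-1/6})$. On $\mathcal K$, the maximum of $b$ is $1$, and $y$ is maximized only at $(0,1)$. ∎

In NT, welfare rises along the frontier through additional investment, and the seller captures more than the surplus it adds. In a large group, investment can move only by $O(n^{-1/2})$. The larger source of surplus is trade with the noninvestors. They have mass about $1-m$ and are served with additional probability $d/\gamma$, which creates surplus $(1-m)Ld/\gamma=md$. The seller is nearly indifferent between her two prices, so this surplus passes to the investors as discounts.

That indifference also explains why information matters at a polynomial rate. Suppose valuations were exogenous, each equal to $H$ independently with probability $x\ne m$. Information could change the price only on an event where the expected share of high valuations reaches or crosses $m$. By Jensen's inequality and Hoeffding's lemma, such an event has probability at most $e^{-2n(x-m)^2}$.

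### 3.2 Attaining the Payoffs

Fix $b\neq0$, $y>0$ and $\varepsilon\in(0,1)$ with $(1+\varepsilon)^3|b|^3+y^2<1$. For large $n$, define $d$, $k$ and a cutoff $\tau$ by
$$d=\frac{Ab}{m}\,n^{-1/3},\qquad k=yJ\sqrt{\frac{m(1-m)}{n}},\qquad F(\tau)=m+\frac{(1-\varepsilon)k}{q_0}.$$
Let $N=(\tau,\tau+(1+\varepsilon)d]$ if $d>0$, and $N=[\tau+(1+\varepsilon)d,\tau]$ if $d<0$. Give type $c$ the score
$$h(c)=\frac{g(c)}{\gamma}-\frac{k}{m(1-m)}\mathbf 1\{c\le\tau\},\qquad g(c)=\big(c-\tau-(1+\varepsilon)d\big)\mathbf 1\{c\in N\}.\tag{4}$$
The signal recommends $L$ when the sum of the scores, plus normal noise, exceeds a threshold.

The score has two parts. The step at $\tau$ makes discounts slightly less likely when more buyers invest, which benefits the seller. The notch $g$ is much deeper, but touches only marginal types. When $d>0$, it withholds the extra discounts from the types who would otherwise start investing.

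**Proposition 2.** *For large $n$, the noise and threshold can be chosen so that the equilibrium is unique. In it, exactly the types $c\le\tau$ invest and the seller obeys the recommendation. The normalized payoffs converge to $\big(b,\,[1-\varepsilon(1-q_0)]y\big)$.*

#### Proof of Proposition 2

**The signal.** We have $\sup|h|=O(n^{-1/3})$, $\mathbb E|g|=O(n^{-2/3})$ and $\mathbb E|h|=O(n^{-1/2})$. The covariance between the two terms of $h$ is $O(n^{-7/6})$, and $\mathbb E[g^2]\sim f_0(1+\varepsilon)^3|d|^3/3$. Therefore
$$n\operatorname{Var}h\to\big[(1+\varepsilon)^3|b|^3+y^2\big]J^2<J^2 .$$
By Lemma 3 in Appendix A, the noise and threshold can be chosen so that $\gamma q=\tau_0+d$ and, uniformly in $c$,
$$q_i(c)=q+h(c)-\mathbb E[h]+o\big(|h(c)|+\mathbb E|h|\big).\tag{5}$$

**Buyer optimality.** Since $\tau-\tau_0=O(n^{-1/2})$, (5) gives
$$\gamma q_i(c)-c=\big[\tau+d+g(c)-c\big]+o(n^{-1/3}).\tag{6}$$
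If $d>0$, the bracket is at least $d$ for $c\le\tau$ and at most $-\varepsilon d$ for $c>\tau$. If $d<0$, it is at least $\varepsilon|d|$ for $c\le\tau$ and at most $-|d|$ for $c>\tau$. For large $n$, every type therefore strictly prefers his prescribed action.

**Seller optimality and payoffs.** By (5), $\kappa=(1+o(1))k$. Since $x-m=(1-\varepsilon)k/q_0$, the two expressions in (2) are
$$u_S-L=\big[1-\varepsilon(1-q_0)+o(1)\big]\frac{Hk}{q_0},\qquad u_S-Hx=[\varepsilon+o(1)]Hk .$$
Both are positive for large $n$, so obedience is strict. The first gives the seller's limit, because $Hk/q_0=yBn^{-1/2}$. Lemma 1 gives the buyers' limit.

**Uniqueness.** Under any signal structure the game is strategically zero-sum (compare Moulin and Vial, 1978). For an arbitrary strategy profile, let
$$\Gamma=\big\langle\mathbb E\big[x_i(c)\,(q_i(c)-c/\gamma)\big]\big\rangle-mq .\tag{7}$$
The $q_i$ depend only on the seller's strategy, so the buyers all best respond exactly when they maximize $\Gamma$. The seller's profit is $-H\Gamma+H\langle\mathbb E[x_i(c)(1-c/\gamma)]\rangle$, so she best responds exactly when she minimizes $\Gamma$. Equilibria are thus saddle points, and saddle points are interchangeable. In our equilibrium each side has a unique best response, so there is no other equilibrium. ∎

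## 4 Individual Profiling

The signal above is a summary of the group, such as a data intermediary might supply. Suppose instead that the seller profiles each buyer separately, as in NT, and is only forbidden to personalize the price. She then weights the profiles as she likes. Define
$$\bar y=q_0\Big(1-\frac{z(1-q_0)}{J}\Big).$$
We have $0<\bar y<1$, because $J-z(1-q_0)=\mathbb E(Z-z)^+$ and $J+zq_0=\mathbb E(z-Z)^+$ are positive for a standard normal $Z$.

**Theorem 2.** *Under individual profiling, the set of attainable normalized payoffs converges in Hausdorff distance to*
$$\Big(\big[-m^{1/3},\,(1-m)^{1/3}\big]\times\{0\}\Big)\ \cup\ \Big(\{0\}\times[0,\bar y]\Big).$$

The proof is in Appendix B. If the profiles are informative enough to give $y>0$, their sum fluctuates on the scale $\sqrt n$. No single profile can then move the price enough to create a notch. If they are less informative, a notch is possible, but it is diluted. A profile that makes a high price more likely cannot be evidence against investment, so investors must also generate it. This dilution produces the factor $1-m$.

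The argument for Corollary 1 applies unchanged within the class of individual profiling, with $A$ replaced by $(1-m)^{1/3}A$. For example, when $m=q_0=1/2$, individual profiling asymptotically delivers about 79% of the buyers' best gain under joint profiling, or half of the seller's.

## 5 How Many Buyers Can Share a Price?

We now ask when the common price costs nothing. Let
$$SW(\tau)=\int_{\underline c}^{\tau}(H-c)f(c)\,dc+\int_\tau^{\bar c}\frac{Lc}{\gamma}f(c)\,dc,$$
which is strictly increasing. We use three facts from NT (their Proposition 1, Theorem 1 and Proposition 3).

- **(F1)** A pair with $u_B\ge0$ and $u_S\ge L$ is in $\mathcal A_1$ if and only if $SW(\tau)-u_B\ge u_S\ge F(\tau)H$ for some $\tau$.
- **(F2)** The seller-optimal pair in $\mathcal A_1$ is $(0,F(\tau_S)H)$, where $SW(\tau_S)=F(\tau_S)H$.
- **(F3)** Every pair in $\mathcal A_1$ arises in an equilibrium with a cutoff $\tau\in(\underline c,\bar c)$, in which exactly the types $c\le\tau$ invest and each type $c>\tau$ is offered $L$ with probability $c/\gamma$.

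Define
$$\Lambda=\log\frac{\gamma}{\mathbb E[c]},\qquad T=\mathbb E\Big[\frac{c}{\mathbb E[c]}\log\frac{c}{\mathbb E[c]}\Big]>0 .$$
The number $T$ is the inequality index of Theil (1967).

**Theorem 3.** *Under joint profiling, $\mathcal A_n\subseteq\mathcal A_1$ for every $n$. Moreover:*

*(i) If $\mathcal A_n$ contains the seller-optimal pair of $\mathcal A_1$, then $n\le\Lambda/T$.*

*(ii) For every $\delta\in(0,1)$ there is $\Lambda_0$, depending only on $\delta$, $T$ and $\bar c/\underline c$, such that $\mathcal A_n=\mathcal A_1$ whenever $\Lambda\ge\Lambda_0$ and $n\le(1-\delta)\Lambda/T$.*

Scaling all costs down sends $\Lambda$ to infinity and leaves $T$ and $\bar c/\underline c$ unchanged. The largest $n$ with $\mathcal A_n=\mathcal A_1$ is then $(1+o(1))\Lambda/T$. Hold-up does not vanish in this limit. The equation in (F2) reads $\mathbb E[c\,\mathbf 1\{c\le\tau_S\}]=m\,\mathbb E[c]$, so the seller-optimal investment rate does not depend on the scale of costs.

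Part (i) needs no limit. If $c$ is uniform on $[1,3]$ and $\gamma=4$, it rules out NT's seller-optimal pair for every $n\ge17$.

#### Proof of Theorem 3

Fix an equilibrium and let $F(\tau)=x$. Then
$$u_B+u_S=\big\langle\mathbb E[x_i(H-c)+(1-x_i)Lq_i]\big\rangle\le\big\langle\mathbb E[x_i(H-c)+(1-x_i)Lc/\gamma]\big\rangle\le SW(\tau).\tag{8}$$
The first inequality uses (1). The second holds because $H-c-Lc/\gamma$ is decreasing. With (2) and (F1), this gives $\mathcal A_n\subseteq\mathcal A_1$.

For (i), suppose the equilibrium attains the pair in (F2). By (2), $\tau\le\tau_S$, so (8) holds with equality throughout. Hence $q_i(c)=c/\gamma$ wherever $x_i(c)<1$. The same holds wherever $x_i(c)>0$, by (1) and $u_B=0$. It follows that $q=e^{-\Lambda}$ and that, given $D=1$, each $c_i$ has density $w(c)=c/\mathbb E[c]$ with respect to $F$. By Jensen's inequality and independence,
$$nT=\mathbb E\Big[\log\prod_iw(c_i)\,\Big|\,D=1\Big]\le\log\mathbb E\Big[\prod_iw(c_i)\,\Big|\,D=1\Big]\le\log\frac1q=\Lambda .$$
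Part (ii) is proved in Appendix B. ∎

## 6 Concluding Remarks

NT's characterization does not require personalized prices. When costs are small, it holds exactly for groups up to nearly the size $\Lambda/T$, and it never holds beyond that size. In much larger groups, profiling still has value, but mostly for buyers. The information that creates this value concerns the narrow band of types at the investment margin.

Our bounds rely on independent costs. With a common cost shock, one price could track many buyers at once. We also have not described $\mathcal A_n$ exactly between the two regimes. Both questions remain open.

## A Appendix: Supporting Results

**Lemma 2.** *Let $\omega_1,\dots,\omega_n$ be independent, and let $D\in\{0,1\}$ be a random variable with mean $q$.*

*(a) $\sum_i\operatorname{Var}(\mathbb E[D\mid\omega_i])\le1/4$.*

*(b) Consider a sequence along which $q\to q_0$. If functions $h_i(\omega_i)$ satisfy $\max_i\sup|h_i|\to0$ and $\sum_i\mathbb E[h_i^2]=O(1)$, then*
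$$\sum_i\big[2\operatorname{Cov}(D,h_i)-\operatorname{Var}h_i\big]\le J^2+o(1).$$

*Proof.* The variables $\mathbb E[D\mid\omega_i]-q$ are projections of $D-q$ onto mutually orthogonal subspaces. Bessel's inequality gives (a).

For (b), it suffices to consider subsequences on which $\sum_i\operatorname{Var}h_i\to\sigma^2$. Then $Y=\sum_i(h_i-\mathbb E[h_i])$ converges in law to $\sigma Z$, by Lindeberg's theorem if $\sigma>0$ and trivially otherwise. Its variance is bounded, so it is uniformly integrable. Hence
$$\mathbb E[DY]\le\mathbb E(Y+\sigma z)^+-\sigma zq\ \longrightarrow\ \sigma(J+zq_0)-\sigma zq_0=\sigma J .$$
Finally, $2\sigma J-\sigma^2\le J^2$. ∎

**Lemma 3.** *For each $n$, let $h_1,\dots,h_n$ be i.i.d., with $\sup|h_i|\to0$ and $n\operatorname{Var}h_i\to\sigma^2<J^2$. Let $q\to q_0$ and $\nu=\sqrt{J^2-\sigma^2}$. Let $D$ indicate the event*
$$\sum_i(h_i-\mathbb E[h_i])+\nu Z+t_n\ge0,$$
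*where $Z$ is an independent standard normal and $t_n$ is chosen so that $\mathbb E[D]=q$. Then, uniformly in $h_i$,*
$$\mathbb E[D\mid h_i]=q+h_i-\mathbb E[h_i]+o\big(|h_i|+\mathbb E|h_i|\big).$$

*Proof.* The centered sum plus $\nu Z$ converges in law to $\mathcal N(0,J^2)$, so $t_n\to Jz$. Let $Y'$ be the centered sum over $j\ne i$, and put $\Psi(u)=\mathbb E[\Phi((u+Y'+t_n)/\nu)]$. Then $\mathbb E[D\mid h_i]=\Psi(h_i-\mathbb E[h_i])$.

For any $u_n\to0$, the derivative $\Psi'(u_n)=\mathbb E[\varphi((u_n+Y'+t_n)/\nu)]/\nu$ converges to the $\mathcal N(0,J^2)$ density at $Jz$. That density is $\varphi(z)/J=1$. By the mean value theorem, uniformly over scores $h$ and $h'$,
$$\Psi(h-\mathbb E[h_i])-\Psi(h'-\mathbb E[h_i])=(1+o(1))(h-h').$$
Averaging over $h'$ gives the claim. ∎

**Lemma 4.** *For $K>1$ and $\varepsilon>0$ there is $C=C(K,\varepsilon)$ with the following property. Suppose $1/K\le w(c)\le K$, $\mathbb E[w]=1$ and $\mathbb E[w\log w]\le T$. Then for every $n$ there is a function $G(c_1,\dots,c_n)$ with*
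$$0\le G\le Ce^{n(T+\varepsilon)}\qquad\text{and}\qquad\mathbb E[G\mid c_i]=w(c_i)\ \text{ for all }i.$$

*Proof.* For $\lambda\in(0,1/(2K))$, put $v=(w-\lambda)/(1-\lambda)$. Then $\mathbb E[v]=1$, $1/(2K)\le v\le2K$ and $|v-w|\le2K\lambda$. Fix $\lambda$, depending only on $K$ and $\varepsilon$, so that $\mathbb E[v\log v]\le T+\varepsilon/2$.

Let $P=\prod_iv(c_i)$, let $U$ be the event $\{P>e^{n(T+\varepsilon)}\}$, and put $p(c)=\mathbb E[P\mathbf 1_U\mid c_1=c]$. Under the law with density $P$, the variables $\log v(c_i)$ are i.i.d. and bounded, with mean at most $T+\varepsilon/2$. By Hoeffding's inequality, $\sup p$ decays exponentially in $n$. Thus $n\sup p\le\lambda$ for all $n\ge n_0(K,\varepsilon)$. For these $n$, set
$$G=\lambda+(1-\lambda)\Big[P\mathbf 1_{U^c}+\sum_ip(c_i)-(n-1)\mathbb E[p]\Big].$$
Then $0\le G\le3e^{n(T+\varepsilon)}$, and $\mathbb E[G\mid c_i]=\lambda+(1-\lambda)v(c_i)=w(c_i)$. For $n<n_0$, take $G=\prod_iw(c_i)\le K^{n_0}$. ∎

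## B Appendix: Omitted Proofs

For a given equilibrium, write
$$e_i(c)=\gamma(q_i(c)-q),\qquad a_i(c)=\big|x_i(c)-\mathbf 1\{c\le\gamma q\}\big|,\qquad\Delta_i=\mathbb E[a_i].$$
By (1), wherever $a_i(c)>0$,
$$e_i(c)\text{ has the (weak) sign of }x_i(c)-\mathbf 1\{c\le\gamma q\},\quad\text{and}\quad|e_i(c)|\ge|c-\gamma q| .\tag{9}$$

### Proof of Lemma 1

Lemma 2(a) gives $\langle\mathbb E[e_i^2]\rangle\le\gamma^2/(4n)$. By Cauchy–Schwarz, $\kappa=O(n^{-1/2})$.

Let $\bar f=\max f$. The set $\{a_i>0\}$ has probability at least $\Delta_i$. At most $\Delta_i/2$ of this probability lies within distance $\Delta_i/(4\bar f)$ of $\gamma q$. So (9) gives $\mathbb E[e_i^2]\ge\Delta_i^3/(32\bar f^2)$, and Jensen's inequality yields
$$\langle\Delta_i\rangle=O(n^{-1/3}),\qquad\langle\Delta_i^2\rangle=O(n^{-2/3}).\tag{10}$$
In particular, $x-F(\gamma q)=O(n^{-1/3})$.

By (2), any limit point $q^*$ of $q$ satisfies
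$$(1-q^*)\big(F(\gamma q^*)-m\big)\ \ge\ 0\ \ge\ q^*\big(F(\gamma q^*)-m\big).$$
Since $F(0)=0$ and $F(\gamma)=1$, this excludes $q^*\in\{0,1\}$ and forces $q^*=q_0$. Now (2) gives $x-m=O(n^{-1/2})$. Therefore $F(\gamma q)-m=O(n^{-1/3})$, and $d=O(n^{-1/3})$ because $f_0>0$.

Finally, $|u_B-\mathbb E(\gamma q-c)^+|\le\langle\mathbb E|e_i|\rangle=O(n^{-1/2})$, while
$$\mathbb E(\gamma q-c)^+-u_B^0=\int_{\tau_0}^{\tau_0+d}F(c)\,dc=md+O(d^2).\qquad∎$$

### Proof of Proposition 1

**Step 1: many types must be redirected.** Let $S=\{c\le\gamma q\}$ if $d\ge0$, and $S=\{c>\gamma q\}$ if $d<0$. Define
$$\rho(c)=\min\{|c-\gamma q|,|d|\}\,\mathbf 1\{c\in S\},\qquad R_i=\mathbb E[a_i\rho^2]\le d^2\Delta_i .$$
By Lemma 1 and continuity of $f$,
$$\langle\mathbb E[a_i\mathbf 1_S]\rangle\ge\operatorname{sign}(d)\big(F(\gamma q)-x\big)=f_0|d|+o(n^{-1/3}).$$
On $S$, the function $d^2-\rho^2$ is nonnegative and vanishes outside the interval between $\tau_0$ and $\gamma q$. Its integral over $S$ against $F$ is $\frac23f_0|d|^3+o(1/n)$. Since $a_i\le1$,
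$$\langle R_i\rangle\ge d^2\langle\mathbb E[a_i\mathbf 1_S]\rangle-\mathbb E[(d^2-\rho^2)\mathbf 1_S]\ge\frac{f_0|d|^3}{3}-o(1/n).\tag{11}$$

**Step 2: a test function.** Let
$$g_i=(x_i-\mathbf 1\{c\le\gamma q\})\rho,\qquad\chi=\mathbf 1\{c\le\tau_0\}-m,\qquad h_i=\frac{g_i(c_i)}{\gamma}-\frac{\kappa\,\chi(c_i)}{m(1-m)} .$$
By Lemma 1 and (10), the $h_i$ satisfy the conditions of Lemma 2(b). We evaluate the two terms of $h_i$ in turn.

By (9), $e_ig_i\ge a_i\rho^2\ge g_i^2$. Hence
$$2\operatorname{Cov}(D,g_i/\gamma)-\operatorname{Var}(g_i/\gamma)\ge\frac{\mathbb E[2e_ig_i-g_i^2]}{\gamma^2}\ge\frac{R_i}{\gamma^2}.$$

Next, (10) and $d\to0$ give
$$\big\langle\mathbb E|x_i-\mathbf 1\{c\le\tau_0\}|\big\rangle\to0 .\tag{12}$$
By Cauchy–Schwarz and Lemma 2(a), it follows that $-\langle\operatorname{Cov}(D,\chi(c_i))\rangle=\kappa+o(n^{-1/2})$. Since $\operatorname{Var}\chi=m(1-m)$, the second term of $h_i$ contributes $n\kappa^2/(m(1-m))+o(1)$ to the sum in Lemma 2(b).

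The covariances between the two terms add up to $O(n\kappa|d|\langle\Delta_i\rangle)=O(n^{-1/6})$. Lemma 2(b) therefore gives
$$\frac{n\langle R_i\rangle}{\gamma^2}+\frac{n\kappa^2}{m(1-m)}\le J^2+o(1).$$
Substituting (11) proves (PC). ∎

### Proof of Theorem 2

Discard signals of probability zero, and let $\mu_i=\mathbb E[X_i\mid s_i]$. These posteriors are independent. The seller charges $L$ if $\sum_i\mu_i<nm$ and $H$ if $\sum_i\mu_i>nm$; ties may be broken in any way. Let $V=\sum_i\operatorname{Var}\mu_i\le nx(1-x)$.

Normalized payoffs are bounded, by Theorem 1. For necessity, consider a subsequence on which they converge to $(b,y)$ and $V/n\to v\in[0,m(1-m)]$.

**Step 1: the seller's gain.** If $v=0$, then $\kappa=-\operatorname{Cov}(\sum_i\mu_i,D)/n=o(n^{-1/2})$, so $y=0$ by (3).

If $v>0$, then $(\sum_i\mu_i-nx)/\sqrt V$ is asymptotically standard normal and uniformly integrable. Since $q\to q_0$, we must have $n(m-x)/\sqrt V\to z$. Thus
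$$\sqrt n\,(u_S-L)=\frac H{\sqrt n}\,\mathbb E\Big(\sum_i\mu_i-nm\Big)^+\longrightarrow H\sqrt v\,\big(J-z(1-q_0)\big).$$
In both cases,
$$y=\bar y\sqrt{\frac{v}{m(1-m)}}\le\bar y.\tag{13}$$

**Step 2: if $v>0$, then $b=0$.** For every $s_i$,
$$\Pr\Big(\sum_{j\ne i}\mu_j<nm-1\Big)\le\mathbb E[D\mid s_i]\le\Pr\Big(\sum_{j\ne i}\mu_j\le nm\Big).$$
By the Berry–Esseen theorem, these bounds differ by $O(n^{-1/2})$, uniformly in $i$. Both $q$ and $q_i(c)$ are averages of $\mathbb E[D\mid s_i]$, so $e_i=O(n^{-1/2})$ uniformly. By (9), $\Delta_i=O(n^{-1/2})$ uniformly too. Hence $F(\gamma q)=x+O(n^{-1/2})=m+O(n^{-1/2})$. So $d=O(n^{-1/2})$ and $b=0$.

**Step 3: the range of $b$.** Suppose $b>0$, so that $d>0$ eventually. Put
$$r_i=\gamma\big(q-\mathbb E[D\mid s_i]\big),\qquad\psi(r)=\max_{0\le t\le d}(2rt-t^2).$$
The function $\psi$ is nonnegative, nondecreasing and convex, and $\psi(r)\ge\min\{r,d\}^2$ for $r\ge0$. Let $\hat r_i$ be $r_i$ clipped to $[0,d]$, which attains the maximum defining $\psi(r_i)$. By Lemma 2(a), $\sum_i\mathbb E[\hat r_i^2]\le\gamma^2/4$. Applying Lemma 2(b) with $\omega_i=s_i$ and $h_i=-\hat r_i/\gamma$ gives
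$$\sum_i\mathbb E[\psi(r_i)]\le\gamma^2J^2+o(1).\tag{14}$$

If $\mu_i(s)>\mu_i(s')$, the seller's rule implies $r_i(s)\ge r_i(s')$, however she breaks ties. Hence $\operatorname{Cov}(\mu_i,\psi(r_i))\ge0$. Also, $\mathbb E[r_i\mid c_i]=-e_i(c_i)$, and $X_i$ is independent of $s_i$ given $c_i$. Using Jensen's inequality and then (9),
$$(1-\mathbb E[X_i])\,\mathbb E[\psi(r_i)]\ge\mathbb E[(1-X_i)\psi(r_i)]\ge\mathbb E[(1-x_i)\psi(-e_i)]\ge R_i .$$
Now $1-\mathbb E[X_i]\le1-F(\gamma q)+\Delta_i\le1-m+\Delta_i$, and $R_i\le d^2\Delta_i$. Therefore
$$(1-m)\,\mathbb E[\psi(r_i)]\ge R_i-\frac{d^2\Delta_i^2}{1-m}.$$
By (10), the last terms sum to $O(n^{-1/3})$. Summing over $i$ and using (11) and (14) gives $nf_0d^3/3\le(1-m)\gamma^2J^2+o(1)$. That is, $b^3\le1-m$.

If $b<0$, repeat the argument with $-r_i$, $|d|$ and $X_i$ in place of $r_i$, $d$ and $1-X_i$. Here $\mathbb E[X_i]\le m+\Delta_i$, and the conclusion is $|b|^3\le m$. This completes necessity.

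**Step 4: attaining the vertical segment.** Let $s_i$ reveal whether $c_i\le\tau_0$ with probability $\lambda\in(0,1]$, and be blank otherwise. An equilibrium exists by the minimax theorem. Indeed, $\Gamma$ in (7) is affine and continuous in each side's strategy, the seller's strategies form a cube, and the buyers' form a weakly compact convex subset of $L^2(F)^n$.

Along any such equilibria, (12) implies $\langle\mathbb E|\mu_i-\Pr(c_i\le\tau_0\mid s_i)|\rangle\to0$. Hence $v=\lambda m(1-m)$. By (13) and Step 2, the normalized payoffs converge to $(0,\sqrt\lambda\,\bar y)$.

**Step 5: attaining the horizontal segment.** Fix $b\ne0$ in its interior. Let $p=1-m$ if $b>0$ and $p=m$ if $b<0$. Choose $\varepsilon>0$ with $(1+\varepsilon)^3|b|^3<p$. Define $d$ and $g$ as in Section 3.2, but with $\tau=\tau_0$.

The notch lies on one side of $\tau_0$, and that side has probability $p$. A type $c$ on that side generates the signal $g(c)/\gamma$, rounded toward zero to a multiple of $1/n$. A type on the other side generates an independent draw from the resulting distribution of signals. Thus $s_i$ is independent of $\mathbf 1\{c_i\le\tau_0\}$.

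If buyers use the cutoff $\tau_0$, every posterior equals $m$. Every pricing rule on $\{L,H\}$ is then optimal, and $u_S=L$. Since
$$n\operatorname{Var}s_i\to(1+\varepsilon)^3|b|^3J^2/p<J^2,$$
the seller can use the rule of Lemma 3 with scores $s_i$ and $\gamma q=\tau_0+d$. On the side of the notch, Lemma 3 gives (6). On the other side, $q_i(c)=q$ and $g(c)=0$, so (6) holds there too. The cutoff $\tau_0$ is therefore a best response for large $n$. By Lemma 1, the normalized payoffs converge to $(b,0)$.

Steps 4 and 5 cover a dense subset of the limit set, which completes the proof. ∎

### Proof of Theorem 3(ii)

Fix $(u_B,u_S)\in\mathcal A_1$ and take the single-buyer equilibrium in (F3), with cutoff $\tau$. Choose $\theta\ge\underline c$ so that $\int_{\underline c}^\tau(\theta-c)^+f(c)\,dc=u_B$. Define
$$\eta(c)=\max\{c,\theta\}\ \text{ for }c\le\tau,\qquad\eta(c)=c\ \text{ for }c>\tau .$$
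On each side of $\tau$, the function $\eta/\gamma$ has the same integral against $F$ as the discount probability in that equilibrium. So it yields the same $q$, $\kappa$ and payoffs, and it satisfies (1) and (2) with the cutoff $\tau$. It remains to find a common recommendation with $q_i=\eta/\gamma$ for all $i$.

**Step 1: $\eta$ is no more unequal than $c$.** By (3), $\kappa\ge0$, which means $\mathbb E[\eta\mid c\le\tau]\le\mathbb E[c\mid c>\tau]$. In particular, $\theta\le\bar c$. Thus $w=\eta/\mathbb E[\eta]$ lies in $[1/K,K]$, where $K=\bar c/\underline c$. We claim that $\mathbb E[w\log w]\le T$.

Suppose $\theta\le\tau$, and let $w_0=c/\mathbb E[c]$. Then $w$ is nondecreasing and $w/w_0$ is nonincreasing. So $w-w_0$ has mean zero and changes sign at most once, from positive to negative. Convexity of $t\log t$ gives
$$\mathbb E[w\log w]-T\le\mathbb E[(1+\log w)(w-w_0)]\le0 .$$

Suppose instead that $\theta>\tau$, so that $\eta$ is constant on $\{c\le\tau\}$. Let $x=F(\tau)$, let $\alpha=\mathbb E[w\mathbf 1\{c\le\tau\}]$, and let $T_+\ge0$ be the Theil index of $c$ conditional on $c>\tau$. Splitting the expectation at $\tau$ gives
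$$\mathbb E[w\log w]=\Theta(\alpha):=\alpha\log\frac\alpha x+(1-\alpha)\log\frac{1-\alpha}{1-x}+(1-\alpha)T_+ .$$
The same split for $w_0$ has one additional nonnegative term, so $T\ge\Theta(\alpha_0)$, where $\alpha_0=\mathbb E[w_0\mathbf 1\{c\le\tau\}]$. We have $\alpha_0\le\alpha$ because $\eta$ exceeds $c$ only on $\{c\le\tau\}$, and $\alpha\le x$ because $\kappa\ge0$. Since $\Theta$ is decreasing on $[0,x]$, the claim follows.

**Step 2: the signal.** Take $G$ from Lemma 4 with $\varepsilon=\delta T$. Recommend $L$ with probability $G(c_1,\dots,c_n)\,\mathbb E[\eta]/\gamma$. If $n\le(1-\delta)\Lambda/T$, this number is at most
$$Ce^{(1-\delta^2)\Lambda}\cdot Ke^{-\Lambda}=CKe^{-\delta^2\Lambda}.$$
It is therefore a probability once $\Lambda\ge\Lambda_0:=\delta^{-2}\log(CK)$, a bound that does not depend on the payoff pair. Lemma 4 gives $q_i=\eta/\gamma$ for every $i$, as required. ∎

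## References

Al-Najjar, N. I., and R. Smorodinsky (2000). "Pivotal Players and the Characterization of Influence." *Journal of Economic Theory* 92.

Bergemann, D., B. Brooks, and S. Morris (2015). "The Limits of Price Discrimination." *American Economic Review* 105.

Bergemann, D., F. Castro, and G. Weintraub (2022). "Third-Degree Price Discrimination versus Uniform Pricing." *Games and Economic Behavior* 131.

Condorelli, D., and B. Szentes (2020). "Information Design in the Holdup Problem." *Journal of Political Economy* 128.

Fudenberg, D., D. Levine, and W. Pesendorfer (1998). "When Are Nonanonymous Players Negligible?" *Journal of Economic Theory* 79.

Gradwohl, R., O. Reingold, A. Yadin, and A. Yehudayoff (2008). "The Player's Effect." arXiv:0805.0400.

Gul, F. (2001). "Unobservable Investment and the Hold-Up Problem." *Econometrica* 69.

Gutmann, S., J. H. B. Kemperman, J. A. Reeds, and L. A. Shepp (1991). "Existence of Probability Measures with Given Marginals." *Annals of Probability* 19.

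He, K., F. Sandomirskiy, and O. Tamuz (2021). "Private Private Information." arXiv:2112.14356.

Jin, Y., and Y. Li (2026). "Coarse Price Discrimination." arXiv:2611.29933.

Krähmer, D. (2024). "The Hold-Up Problem with Flexible Unobservable Investments." ECONtribute Discussion Paper 278.

Lau, S. (2008). "Information and Bargaining in the Hold-Up Problem." *RAND Journal of Economics* 39.

Mailath, G. J., and A. Postlewaite (1990). "Asymmetric Information Bargaining Problems with Many Agents." *Review of Economic Studies* 57.

Moulin, H., and J.-P. Vial (1978). "Strategically Zero-Sum Games." *International Journal of Game Theory* 7.

Nguyen, A., and T. Y. Tan (2026). "Profiling and Endogenous Valuation." arXiv:2607.19558.

O'Donnell, R. (2014). *Analysis of Boolean Functions.* Cambridge University Press.

Theil, H. (1967). *Economics and Information Theory.* North-Holland.
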